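# DETERMINISTIC ENCLOSURE METHODS NEED QUADRATICALLY MANY SCALAR EVALUATIONS PER DIGIT IN THE WORST CASE, EVEN FOR TRIDIAGONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nonlinear equations whose Jacobian lies in a given regular interval matrix, and we charge one unit for each evaluation of a single equation. For deterministic methods, the worst-case cost of one additional binary digit in an enclosure of the zero is shown to be of the exact order $N^2$. The main result is the lower bound. It holds for a tridiagonal interval matrix with entries of size $N^{O(N)}$, for arbitrary adaptive choices of equations and arguments, and even if exact ranges of the equations and of their first derivatives are supplied. The matching upper bound holds for every regular interval matrix; it counts evaluations only. The lower bound carries over, for sufficiently small tolerances, to sparse isotone contractions in the maximum norm.

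*AMS subject classification:* 65G20, 65H10, 65Y20.

*Key words:* Nonlinear systems, Interval-Newton-Method, single-step methods, bisection, lower bounds.

## 1 Introduction.

Let $f$ be a real function with a zero in $[x_0]$, and let $\Delta$ be an interval that contains the values of $f'$ on $[x_0]$ but not zero. The simplified Interval-Newton-Method (see [10], [11]) is

$$[x_{n+1}]=\Bigl(m_n-\frac{f(m_n)}{\Delta}\Bigr)\cap[x_n],\qquad m_n\in[x_n].$$

Alefeld, Potra and Völker [2] combined it with bisection steps and a careful choice of $m_n$. Their best method has asymptotic efficiency $1.839\ldots$, and it never costs more than twice as much as bisection, however wide $\Delta$ may be. Thus one binary digit costs a bounded number of function values.

We ask what becomes of this global guarantee for a system $F(x)=0$ of $N$ equations. The hypothesis $0\notin\Delta$ is then replaced by regularity of an interval matrix $\Delta$ that encloses the Jacobian. As in Brent's comparison of methods for systems [3], the unit of cost is the evaluation of one component $F_i$. This matters because many methods treat the equations one at a time. Examples are Brown's method (see [3]) and the interval Gauss–Seidel iteration [7].

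One might expect about $N$ such evaluations per digit, at least for sparse systems. This is the cost for a triangular $\Delta$, where the unknowns can be found one after another by bisection. A sum of convex functions, each depending on few variables, can also be minimized at a nearly linear cost per digit [5].

In this paper we show that the expectation is wrong. Let $\Gamma(\Delta)$ be the optimal worst-case number of scalar evaluations per binary digit for deterministic methods, as defined in Section 2. We prove for $N\ge6$ that

$$\frac1{16}\Bigl\lfloor \frac N6\Bigr\rfloor^2\ \le\ \sup_{\substack{\Delta\text{ regular,}\\ \text{tridiagonal}}}\Gamma(\Delta)\ \le\ \sup_{\Delta\text{ regular}}\Gamma(\Delta)\ \le\ N^2. \tag{1.1}$$

In the worst case, therefore, tridiagonal systems need as many scalar evaluations as dense ones, up to a constant factor. Moreover, no deterministic rule for selecting the next equation gains more than a constant factor over a method that always evaluates all of them.

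The upper bound in (1.1) is the easier part. Convergence theorems for interval Newton methods usually impose conditions beyond regularity [1], [11]. We avoid these by adapting the balanced points that Chen, Li and Yannakakis [4] introduced for contractions in the maximum norm; see also [8]. Their method needs $O(N\log(1/\epsilon))$ evaluations of the whole map. For nonexpansive maps and small $\epsilon$, a lower bound of order $N\log(1/\epsilon)/\log N$ such evaluations is given in [14]. A bound of this kind does not tell us whether all $N$ components are needed each time. We know of no earlier lower bound that is quadratic in $N$ for either problem.

The proof of the lower bound uses an adversary, as does the proof that bisection is optimal [13]. Our adversary keeps about $N/6$ widely separated candidates for the zero alive at the same time. They are arranged so that one evaluation improves the knowledge of only a bounded number of them, and only in two of the $N$ unknowns. The arrangement resembles the odd–even transposition network [9]. The resulting quadratic gap between finding a solution and verifying it has a counterpart for Boolean functions in [6].

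## 2 The problem and a modification for systems.

We use the maximum norm and the associated matrix norm. For an interval vector $[x]$, the largest width of its components is $d[x]$, and $P_{[x]}$ is the componentwise projection onto $[x]$. We fix $[x_0]=[-1,1]^N$.

Let $\Delta$ be a regular $N\times N$ interval matrix, so that every $A\in\Delta$ is nonsingular. Let $A_c$ be its midpoint, and put

$$\alpha=\min_{A\in\Delta,\ \|u\|=1}\|Au\|>0,\qquad \beta=\max_{A\in\Delta}\|A\|,\qquad \kappa=\beta/\alpha .$$

The class $\mathcal F(\Delta)$ consists of all continuously differentiable $F:[x_0]\to\mathbf R^N$ that satisfy $F'(x)\in\Delta$ on $[x_0]$ and have a zero $x^*\in[x_0]$. The Mean Value Theorem, applied to each component, gives

$$F(x)=A(x-x^*)\quad\text{for some }A\in\Delta. \tag{2.1}$$

In particular, the zero is unique.

A *scalar evaluation* is specified by an index $i$ and an interval vector $[y]\subseteq[x_0]$. It returns the exact ranges over $[y]$ of $F_i$ and of its first partial derivatives. If $[y]$ is a point, it also returns all higher derivatives of $F_i$ that exist there. A *deterministic method* knows $\Delta$ and has no other access to $F$. It may choose each evaluation as an arbitrary function of all earlier answers.

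Let $T(\Delta,\epsilon)$ be the least $n$ for which some deterministic method, for every $F\in\mathcal F(\Delta)$, uses at most $n$ scalar evaluations and returns $[x]\ni x^*$ with $d[x]\le\epsilon$. We set

$$\Gamma(\Delta)=\limsup_{\epsilon\to0}\frac{T(\Delta,\epsilon)}{\log_2(1/\epsilon)} .$$

The method of this section uses only values of $F$ at points.

**Lemma 2.1.** *There is a measurable map $\omega:\mathbf R^N\setminus\{0\}\to\{\pm e_1,\ldots,\pm e_N\}$ such that*

$$\omega(u)^TAu\ge\alpha\|u\|\quad\text{for all }A\in\Delta. \tag{2.2}$$

PROOF. Fix $u\ne0$. Suppose that each of the $N$ intervals $\{(Au)_i:A\in\Delta\}$ meets $(-\alpha\|u\|,\alpha\|u\|)$. The rows of $A$ can be chosen independently, so some $A\in\Delta$ has $\|Au\|<\alpha\|u\|$. This contradicts the definition of $\alpha$. Hence one of the vectors $\pm e_i$ satisfies (2.2), and we take the one with the smallest index. □

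We also put $\omega(0)=0$.

**Lemma 2.2.** *For every measurable $S\subseteq[x_0]$ there is a $q\in\mathbf R^N$ with*

$$G(q):=\int_S\omega(q-y)\,dy=0. \tag{2.3}$$

PROOF. The map $G$ is continuous, being the convolution of a bounded function with an integrable one. By (2.2),

$$q^TA_c^TG(q)=\int_S\omega(q-y)^T\bigl(A_c(q-y)+A_cy\bigr)\,dy\ \ge\ \bigl(\alpha(\|q\|-1)-\beta\bigr)\operatorname{vol}S .$$

The right-hand side is nonnegative on a large sphere. By a standard consequence of Brouwer's theorem [12, Sec. 6.3], $A_c^TG$ has a zero. Since $A_c$ is nonsingular, this is a zero of $G$. □

**ALGORITHM:**

Set $S_0=[x_0]$. For $n=0,1,\ldots$ choose $q_n$ satisfying (2.3) with $S=S_n$, and put

$$\begin{aligned}
m_n&=P_{[x_n]}(q_n),\\
f_n&=F(m_n),\\
[x_{n+1}]&=\Bigl(m_n+\frac{\|f_n\|}{\alpha}[-1,1]^N\Bigr)\cap[x_n],\\
\hat f_n&=f_n+A_c(q_n-m_n),\\
S_{n+1}&=\{y\in S_n:\ \omega(q_n-y)^T\hat f_n>0\}.
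\end{aligned}$$

The cube in the third line may be replaced by the interval hull of $\{m_n-A^{-1}f_n:A\in\Delta\}$, which it contains. The algorithm is then the simplified Interval-Newton-Method with a particular choice of $m_n\in[x_n]$.

**Theorem 2.3.** *Let $\Delta$ be regular and $F\in\mathcal F(\Delta)$. Then $x^*\in[x_{n+1}]\subseteq[x_n]$ and*

$$d[x_n]\le4\kappa(1+\kappa)\,2^{-n/N},\qquad n\ge0 .$$

*Consequently $\Gamma(\Delta)\le N^2$.*

PROOF. The inclusions follow from (2.1).

By (2.3), the parts of $S_n$ on which $\omega(q_n-y)$ equals $e_i$ and $-e_i$ have the same volume. For each $i$, at most one of these two parts is retained. Hence $\operatorname{vol}S_n\le2^{N-n}$.

Since $x^*\in[x_n]$, we have $m_n-x^*=\Theta(q_n-x^*)$ with a diagonal matrix $0\le\Theta\le I$. With $A$ from (2.1) this gives

$$\hat f_n=A_n(q_n-x^*),\qquad A_n:=A\Theta+A_c(I-\Theta)\in\Delta .$$

Let $n\ge1$ and $2^{1-n/N}<\delta\le2$. A cube of side $\delta$ that lies in $[x_0]$ and contains $x^*$ has larger volume than $S_n$. It therefore contains a point $y$ that was removed in some step $k<n$. With $\omega=\omega(q_k-y)$ we obtain

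$$\alpha\|q_k-y\|\le\omega^TA_k(q_k-y)=\omega^T\hat f_k+\omega^TA_k(x^*-y)\le\beta\delta .$$

It follows that $\|m_k-x^*\|\le\|q_k-x^*\|\le(1+\kappa)\delta$, and so

$$d[x_n]\le 2\|f_k\|/\alpha\le2\kappa(1+\kappa)\delta .$$

Now let $\delta$ decrease to $2^{1-n/N}$. The case $n=0$ is trivial. The last assertion follows because each step takes $N$ scalar evaluations. □

**Remark 2.1.** The work needed to find $q_n$ is not counted, and we do not claim that it is polynomial in $N$.

## 3 A lower bound for all deterministic methods.

Let $N\ge6$. We consider systems of the form

$$\begin{aligned}F_i(x)&=\varphi_{i+1}(x_{i+1})-\psi_i(x_i),\qquad 1\le i<N,\\ F_N(x)&=\varphi_1(x_1)+\psi_N(x_N),\end{aligned} \tag{3.1}$$

where the derivatives of all $\varphi_j$ and $\psi_j$ lie in $[1/K,K]$. In this section $x_j$ denotes the $j$-th unknown.

The Jacobian of (3.1) belongs to the following interval matrix $\Delta_K$. For $i<N$, the entry $(i,i)$ is $-[1/K,K]$ and the entry $(i,i+1)$ is $[1/K,K]$. The entries $(N,1)$ and $(N,N)$ are $[1/K,K]$. All other entries are zero.

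**Lemma 3.1.** *The matrix $\Delta_K$ is regular. It becomes tridiagonal after a renumbering of the equations and of the unknowns.*

PROOF. Let $A\in\Delta_K$ and $Au=0$. By the first $N-1$ rows, every $u_j$ is a positive multiple of $u_1$. The last row then gives $u_1=0$.

Arrange the unknowns in the order $x_1,x_N,x_2,x_{N-1},\ldots$. The pairs occurring in the equations now occupy the positions $\{1,2\}$, then $\{k-1,k+1\}$ for $2\le k\le N-1$, and finally $\{N-1,N\}$. List the equations in this order. □

Let $D$ be a positive multiple of $12$. We use the constants

$$\begin{gathered}W=\lfloor N/6\rfloor,\qquad H=W+1,\qquad Q=WD/12,\qquad L=17Q,\qquad \eta=\frac1{6L},\\ \lambda=\eta/H,\qquad \mu=\tfrac12\lambda^{3W}9^{-D},\qquad K=9^{D+1}.\end{gathered} \tag{3.2}$$

Note that $1/\lambda$ and $1/\mu$ are integers.

We first describe the arrangement of the candidates. For $\nu=1,\ldots,3W$, the *bricks of layer $\nu$* are the intervals $[b,b+2]\subseteq[-H,H]$ with an integer $b\equiv\nu\pmod 2$. For $t=1,\ldots,W$, the *path* $t$ is the sequence of integers

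$$z_\nu(t)=P_{[-t,\,t-1]}(\nu+1-2t),\qquad \nu=0,\ldots,3W .$$

**Lemma 3.2.**

a) *We have $z_0(t)=-t$ and $z_{3W}(t)=t-1$.*

b) *For $\nu\ge1$ there is a brick $B_\nu(t)$ of layer $\nu$ that contains both $z_{\nu-1}(t)+[0,1]$ and $z_\nu(t)+[0,1]$.*

c) *Each brick of layer $\nu$ equals $B_\nu(t)$ for at most three values of $t$.*

PROOF. a) This follows from $1-2t\le-t$ and $3W+1-2t\ge t-1$.

b) Let $b$ be the one of the numbers $z_{\nu-1}(t)-1$ and $z_{\nu-1}(t)$ that has the parity of $\nu$. Then $[b,b+2]\subseteq[-H,H]$, and this brick contains $z_{\nu-1}(t)+[0,1]$. If $z_\nu(t)\ne z_{\nu-1}(t)$, then $z_{\nu-1}(t)=\nu-2t=b$ and $z_\nu(t)=b+1$. So the brick contains $z_\nu(t)+[0,1]$ in either case.

c) If $B_\nu(t)=[b,b+2]$, then one of the numbers $-t$, $t-1$, $\nu-2t$ belongs to $\{b,b+1\}$. The $2W$ numbers $-t$ and $t-1$ are distinct, so they account for at most two values of $t$. The number $\nu-2t$ has the parity of $b$, so it accounts for at most one. □

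The adversary maintains continuous, piecewise linear functions $\varphi_j,\psi_j$ on $[-1,1]$. They will be smoothed in the proof of Theorem 3.5.

A *probe* of the unknown $x_j$ is a point of $[-1,1]$. Probes arrive one at a time, and each may depend on everything that happened before. On receiving a probe, the adversary may change its functions, after which the probe counts as *treated*. A change is *admissible* if it alters $\varphi_j,\psi_j$ only in the interior of a closed interval that contains no treated probe of $x_j$. The endpoints of this interval are counted among the breakpoints.

The functions are said to be in a *state* if there are intervals $J_j\subseteq[-1,1]$ with radii $\rho_j>0$, a number $r>0$, and numbers $c_0,\ldots,c_N$ with $c_N=-c_0$, such that for every $j$:

- $J_j$ contains no treated probe of $x_j$;
- $\varphi_j$ maps $J_j$ affinely and increasingly onto $[c_{j-1}-r,\,c_{j-1}+r]$;
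- $\psi_j$ maps $J_j$ affinely and increasingly onto $[c_j-r,\,c_j+r]$.

**Lemma 3.3.** *Let a state be given. Call any $3W$ of the unknowns active and the others passive. By admissible changes, the adversary can treat $4Q$ probes and reach a state with*

$$r'=\lambda r,\qquad \rho_j'=\lambda3^{-n_j}\rho_j,\qquad \sum_{j=1}^N n_j\le D ,$$

*where the $n_j$ are nonnegative integers. In addition:*

a) *If $x_j$ is passive, then $n_j=0$ and $\varphi_j,\psi_j$ are not changed. The midpoint and the endpoints of $J_j'$ differ from the midpoint of $J_j$ by integer multiples of $\lambda\rho_j$.*

b) *If $x_j$ is active, then all new slopes lie in $\frac r{\rho_j}\,[\frac18,\ 8\cdot3^D]$. All new breakpoints, and the midpoint and the endpoints of $J_j'$, differ from the midpoint of $J_j$ by integer multiples of $3^{-D-1}\lambda\rho_j$.*

PROOF. On $J_j$ we use the normalized quantities

$$\xi=\frac{H(x_j-\operatorname{mid}J_j)}{\rho_j},\qquad \Phi_j=\frac{H(\varphi_j-c_{j-1})}r,\qquad \Psi_j=\frac{H(\psi_j-c_j)}r .$$

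At the start, $\Phi_j(\xi)=\Psi_j(\xi)=\xi$ on $[-H,H]$.

*Preparation.* Number the active unknowns by increasing index, and give the $\nu$-th one the bricks of layer $\nu$. Each brick $[b,b+2]$ has a *gap*, which is initially $[b+\frac12,b+\frac32]$. On the brick we put

$$\Phi_j(\xi)=\Psi_j(\xi)=\begin{cases}b+\frac18(\xi-b)&\text{to the left of the gap},\\[2pt] b+2-\frac18(b+2-\xi)&\text{to the right of the gap},\end{cases} \tag{3.3}$$

and we interpolate linearly across the gap. Wherever the gap lies in the brick, the value at its left end is in $[b,b+\frac14]$ and the value at its right end is in $[b+\frac74,b+2]$.

*Treatment of the probes.* Suppose that a probe lies in a gap that has been cut at most $D$ times so far. Then this gap is *cut*: it is replaced by its first or its last closed third, chosen so as not to contain the probe, and (3.3) is applied with the new gap. For any other probe nothing is changed.

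A gap that has been cut at most $D$ times contains no treated probe. Hence all these changes are admissible. The gaps of one unknown are disjoint, so each probe causes at most one cut.

*Choice of a path.* After $4Q$ probes, count for each path $t$ the cuts made in the bricks $B_1(t),\ldots,B_{3W}(t)$. By Lemma 3.2 c), the sum of these counts over all $t$ is at most $12Q=WD$. We can therefore fix a path $t$ whose count is at most $D$. If $x_j$ is the $\nu$-th active unknown, let $n_j$ be the number of cuts in $B_\nu(t)$.

*Choice of an offset.* Divide $[\frac13,\frac23]$ into $L$ closed intervals of radius $\eta$. Consider a probe of a passive unknown $x_j$ that lies in $J_j$, and let $\{\xi\}$ be the fractional part of its normalized coordinate. At most four of the $L$ intervals contain $\{\xi\}$ or $1-\{\xi\}$. Since $16Q<L$, some interval contains neither number for any such probe. Let $\theta$ be its midpoint. Then all these probes have distance greater than $\eta$ from $\mathbf Z+\theta$ and from $\mathbf Z-\theta$.

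Let $\nu(j)$ be the number of active unknowns among $x_1,\ldots,x_j$. For $j=0,\ldots,N$ put

$$s_j=\begin{cases}z_0(t)+\theta&\text{if }\nu(j)=0,\\ z_{\nu(j)}(t)+1-\theta&\text{if }\nu(j)>0.\end{cases}$$

By Lemma 3.2 a), $s_N=t-\theta=-s_0$.

*The new state.* If $x_j$ is passive, then $s_{j-1}=s_j$. We let $J_j'$ correspond to $\xi\in[s_j-\eta,s_j+\eta]$. By the choice of $\theta$, this interval contains no treated probe.

If $x_j$ is the $\nu$-th active unknown, write $B_\nu(t)=[b,b+2]$. Its gap has radius $\frac12\,3^{-n_j}$, and it contains no treated probe because $n_j\le D$. We let $J_j'$ correspond to the concentric interval of radius $\eta3^{-n_j}$. At the endpoints of this interval we prescribe

$$\Phi_j=s_{j-1}\mp\eta,\qquad \Psi_j=s_j\mp\eta ,$$

and we interpolate linearly on the three pieces of the gap. This change is admissible.

With $r'=\lambda r$ and $c_j'=c_j+rs_j/H$ we have $c_N'=-c_0'$, and we have reached a state with the asserted radii.

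*Slopes and breakpoints.* By Lemma 3.2 b), the four values just prescribed lie in $[b+\frac13,b+\frac53]$. On each outer piece of the gap, the functions therefore increase by an amount between $\frac1{12}$ and $2$. The length of such a piece is $(\frac12-\eta)3^{-n_j}$, which lies between $\frac14\,3^{-D}$ and $\frac12$. On the middle piece the slope is $3^{n_j}$. The slopes created by (3.3) are $\frac18$ outside the gaps and lie in $[\frac32,\,2\cdot3^{D+1}]$ across the gaps. Thus all normalized slopes lie in $[\frac18,8\cdot3^D]$.

Finally, $\frac12$ and $\theta$ are integer multiples of $\eta$. So the points named in a) have $\xi\in\eta\mathbf Z$, and those named in b) have $\xi\in\eta3^{-D-1}\mathbf Z$. Undoing the normalization completes the proof. □

Lemma 3.3 gains one factor of order $N$: the $4Q=WD/3$ probes cause at most $D$ cuts on the surviving path. The second factor comes from distributing these cuts over all unknowns.

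**Lemma 3.4.** *Let $E\ge0$ be an integer and $h=\mu^E/2$. Starting from $\varphi_j(x_j)=\psi_j(x_j)=x_j$, the adversary can treat $EW^2D$ probes by admissible changes. Afterwards it can produce, by further admissible changes, either of two systems* (3.1) *whose zeros $y^+,y^-\in[x_0]$ satisfy*

$$y^+-y^-=\mu^E(1,\ldots,1)^T .$$

*All breakpoints and all components of $y^\pm$ are integer multiples of $h$. All slopes belong to a finite subset of $[\frac18,\,8\cdot9^D]$ that does not depend on $E$.*

PROOF. The adversary plays $E$ rounds. Round $e=0,\ldots,E-1$ begins in a state with $\rho_1=\cdots=\rho_N=r=\mu^e$. For $e=0$ we take $J_j=[-1,1]$ and $c_j=0$.

In each round Lemma 3.3 is applied $3W$ times, which treats $12WQ=W^2D$ probes. Let $k_j$ be the sum of the numbers $n_j$ obtained so far in the current round. After $p$ applications,

$$r=\mu^e\lambda^p,\qquad \rho_j=3^{-k_j}r,\qquad \sum_jk_j\le pD .$$

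For $p<3W$, fewer than $3W$ unknowns have $k_j\ge D$. Since $N\ge6W$, the $3W$ active unknowns of the next application can be chosen among those with $k_j<D$. With this choice, $k_j<2D$ holds for all $j$ throughout the round.

By Lemma 3.3, all new slopes lie in $[\frac18,8\cdot9^D]$. All the displacements named in parts a) and b) of that lemma are integer multiples of $\mu^e\lambda^{3W}9^{-D}=2\mu^{e+1}$.

At the end of the round put $r'=\frac12\,9^{-D}r=\mu^{e+1}$. Then $2r'\le\rho_j\le r$. Replace each $J_j$ by the concentric interval of radius $r'$. At its endpoints prescribe $\varphi_j=c_{j-1}\mp r'$ and $\psi_j=c_j\mp r'$, and interpolate linearly within the old $J_j$. This change is admissible. The new slopes are $1$ and

$$\frac{r-r'}{\rho_j-r'}\in[1,\,2\cdot9^D].$$

The next round can now begin.

After the last round we have $\rho_j=r=\mu^E$. Choose one of the two signs, and put $y_j^\pm=\operatorname{mid}J_j\pm r/2$ for all $j$. Prescribe $\varphi_j(y_j^\pm)=c_{j-1}$ and $\psi_j(y_j^\pm)=c_j$, and interpolate linearly on the two parts of $J_j$. The new slopes are $\frac23$ and $2$. Since $c_N=-c_0$, the point $y^\pm$ is a zero of (3.1).

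The assertion on the breakpoints follows by induction, because $1/\mu$ is an integer. Finally, the slopes created in a round are determined by the adversary's choices in that round. These range over a finite set that does not depend on $e$. □

**Theorem 3.5.** *Let $N\ge6$, let $D$ be a positive multiple of $12$, and define $W,\mu,K$ by* (3.2). *Then for $0<\epsilon<1$*

$$T(\Delta_K,\epsilon)\ \ge\ \frac{W^2D}4\left(\frac{\log_2(1/\epsilon)}{\log_2(1/\mu)}-1\right). \tag{3.4}$$

*This remains true if the method has to work only for infinitely differentiable systems of the form* (3.1).

PROOF. Let $E\ge0$ be the largest integer with $\mu^E>\epsilon$, and let $h=\mu^E/2$. It suffices to show that no deterministic method succeeds with $EW^2D/4$ scalar evaluations.

*Smoothing.* Every slope $a$ in Lemma 3.4 satisfies $1/K<a<K$. Hence we can fix a function $\chi_a\in C^\infty[0,1]$ that equals $1$ near $0$ and $1$, has range exactly $[1/K,K]$, and has integral $a$.

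Call $[kh,(k+1)h]$, $k\in\mathbf Z$, a *mesh interval*. Let $\varphi$ be one of the adversary's functions. We define $\tilde\varphi$ by requiring that $\tilde\varphi=\varphi$ at the mesh points, and that

$$\tilde\varphi'(x)=\chi_a(x/h-k)$$

on each mesh interval $[kh,(k+1)h]$ where $\varphi$ has slope $a$. Then $\tilde\varphi$ is infinitely differentiable. Its restriction to a mesh interval depends only on the restriction of $\varphi$ to that interval.

*The answers.* Suppose that the method requests the evaluation $(i,[y])$. The equation $F_i$ contains two unknowns. The adversary treats the endpoints of the two corresponding components of $[y]$ as four probes. It then answers according to the system (3.1) formed from its current smoothed functions.

This answer depends only on the functions on the mesh intervals that contain the four probes. For derivatives at a point this is clear. For the range of $F_i$ it follows from monotonicity. For the range of a partial derivative there are two cases. If the relevant component of $[y]$ contains a whole mesh interval, the range is the full entry of $\Delta_K$. Otherwise this component is covered by the mesh intervals that contain its endpoints.

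Every later change is admissible. It takes place in the interior of an interval that has mesh points as endpoints and contains no treated probe. It therefore leaves the mesh intervals containing treated probes untouched, and all earlier answers remain correct.

*Conclusion.* The adversary answers $EW^2D/4$ evaluations according to Lemma 3.4, adding arbitrary probes if the method stops earlier. Both final systems, after smoothing, belong to $\mathcal F(\Delta_K)$. Their zeros are still $y^+$ and $y^-$, because the components of these vectors are mesh points. Both systems agree with all the answers given.

A method that uses at most $EW^2D/4$ evaluations thus returns the same $[x]$ for both. This $[x]$ must contain $y^+$ and $y^-$. Hence $d[x]\ge\mu^E>\epsilon$. □

**Corollary 3.6.** *Let $N\ge6$, $W=\lfloor N/6\rfloor$, $D=48W\lceil\log_2(2W)\rceil$ and $K=9^{D+1}=N^{O(N)}$. Then for $0<\epsilon<1$*

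$$T(\Delta_K,\epsilon)\ \ge\ \frac{W^2}{16}\bigl(\log_2(1/\epsilon)-4D\bigr). \tag{3.5}$$

*In particular,* (1.1) *holds.*

PROOF. Put $\ell=\lceil\log_2(2W)\rceil\ge1$. We have

$$1/\lambda=102\,QH\le17W^2D=102(2W)^3\ell ,$$

and therefore $\log_2(1/\lambda)\le7+3\ell+\log_2\ell\le10\ell$. It follows that

$$\log_2(1/\mu)\le1+30W\ell+D\log_29\le\Bigl(\frac{31}{48}+3.17\Bigr)D<4D .$$

Now (3.4) gives (3.5). Together with Lemma 3.1 and Theorem 2.3 this proves (1.1). □

Narrower intervals already force a cost that grows faster than $N$.

**Corollary 3.7.** *There is an absolute constant $c>0$ such that for all $N\ge6$ and $K\ge9^{13}$*

$$\Gamma(\Delta_K)\ge c\,N\min\Bigl\{N,\ \frac{\log K}{\log N}\Bigr\}.$$

PROOF. Let $D$ be the largest multiple of $12$ with $9^{D+1}\le K$. Then $D$ has the order of $\log K$. Enlarging the interval matrix cannot decrease $T$, so (3.4) applies with this $D$. By (3.2), $\log_2(1/\mu)=O(D+N\log(ND))$. This is $O(D+N\log N)$ if $D\le N^2$, and it is $O(D)$ otherwise. The assertion follows. □

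For a fixed smooth $F$, a locally superlinear method will eventually gain digits much faster than (3.5) suggests. The next corollary bounds from below the worst-case cost incurred before this happens.

**Corollary 3.8.** *Let $N$, $W$ and $K$ be as in Corollary* 3.6. *Suppose that a deterministic method has to work only for those $F\in\mathcal F(\Delta_K)$ whose second partial derivatives exist and are bounded in modulus by $\Lambda>0$. In the worst case it still needs at least*

$$\frac{W^2}{16}\log_2\min\{\Lambda,1/\epsilon\}-C_N$$

*scalar evaluations, where $C_N$ depends only on $N$.*

PROOF. By Lemma 3.4, a fixed finite set of functions $\chi_a$ serves for all $E$. The second derivatives of the two systems in the proof of Theorem 3.5 are therefore bounded by $C\mu^{-E}$, where $C$ depends only on $N$. Use the largest $E\ge0$ with $\mu^E>\epsilon$ and $C\mu^{-E}\le\Lambda$, and recall that $\log_2(1/\mu)<4D$. If there is no such $E$, the assertion is trivial for sufficiently large $C_N$. □

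## 4 An application to contractions.

A linear substitution turns (3.1) into a fixed point problem. Recall that a map $g$ is isotone if $v\le v'$ implies $g(v)\le g(v')$.

**Theorem 4.1.** *Let $N$, $W$, $D$ and $K$ be as in Corollary* 3.6, *and let $\gamma=(2K^2)^{-2N}$. Consider the isotone maps $g:[-1,1]^N\to[-1,1]^N$ with Lipschitz constant at most $1-\gamma$ in the maximum norm, for which $g_i$ depends only on $v_i$, $v_{i+1}$ and $v_N$ (with $v_{N+1}=v_1$).*

*Let $0<\epsilon<\gamma^2/4$. Suppose that a deterministic method evaluates single components of $g$ at points and finds, for every such $g$, a point $v$ with $\|g(v)-v\|\le\epsilon$. Then in the worst case it needs at least*

$$\frac{W^2}{16}\Bigl(\log_2\frac{\gamma^2}{4\epsilon}-4D\Bigr)$$

*evaluations.*

PROOF. Extend the smoothed functions of Section 3 by the identity outside $[-1,1]$. Then (3.1) is defined on $\mathbf R^N$, its Jacobian lies in $\Delta_K$, and $\|F(0)\|\le2$. Probes outside $[-1,1]$ need no treatment.

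Put $M=2K^2$ and $\theta_j=1-M^{2(j-N)}$, so that $\theta_N=0$ and $0<\theta_j<1$ for $j<N$. Define a matrix $B$ by

$$(Bv)_j=M^{-j}(v_N-\theta_jv_j).$$

Then $B$ is nonsingular and $\|B\|\le1$. Its $j$-th row sum is $M^{j-2N}$.

Let $A\in\Delta_K$. For $i<N$, row $i$ of $AB$ has the form

$$aM^{-i}\theta_i\,e_i^T-bM^{-i-1}\theta_{i+1}\,e_{i+1}^T-(aM^{-i}-bM^{-i-1})\,e_N^T$$

with $a,b\in[1/K,K]$. Its sum is $M^{i-2N}(bM-a)\ge\gamma$. Row $N$ has the form

$$(aM^{-1}+bM^{-N})\,e_N^T-aM^{-1}\theta_1\,e_1^T ,$$

and its sum is at least $aM^{1-2N}\ge\gamma$. In every row the off-diagonal entries are nonpositive and the diagonal entry is at most $1$. Hence $I-AB\ge0$ and $\|I-AB\|\le1-\gamma$.

It follows that

$$g(v)=v-\frac\gamma2\,F\Bigl(\frac2\gamma Bv\Bigr)$$

is isotone and has Lipschitz constant at most $1-\gamma$. Its components depend only on the stated variables. Since $\|g(0)\|\le\gamma$, it maps $[-1,1]^N$ into itself. One evaluation of $g_i$ requires one evaluation of $F_i$.

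Let $E$ be the largest integer with $\mu^E>4\epsilon/\gamma^2$, and suppose that the method uses at most $EW^2D/4$ evaluations. The adversary of Theorem 3.5 produces two maps $g$ for which the method returns the same point $v$. Their fixed points $\frac\gamma2B^{-1}y^\pm$ have distance at least $\gamma\mu^E/2>2\epsilon/\gamma$. But a residual of at most $\epsilon$ places $v$ within $\epsilon/\gamma$ of each of them, which is a contradiction. The bound now follows from $\log_2(1/\mu)<4D$. □

**Remark 4.1.** We have $\log(1/\gamma)=O(N^2\log N)$. For $\log(1/\epsilon)\ge CN^2\log N$, with a sufficiently large absolute constant $C$, Theorem 4.1 therefore gives a lower bound of order $N^2\log(1/\epsilon)$. In this range the method of [4] is optimal among deterministic methods, up to a constant factor, even when its cost is measured in single components.

**Remark 4.2.** We have not tried to optimize the constant in (1.1), and we do not know whether Corollary 3.7 is sharp for moderate $K$. The adversary of Lemma 3.3 selects its path after it has seen the probes, so our proofs do not apply to randomized methods. Whether randomization can reduce the exponent $2$ remains open.

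## REFERENCES

1. G. Alefeld, *On the convergence of some interval-arithmetic modifications of Newton's method*, SIAM J. Numer. Anal., 21 (1984), pp. 363–372.
2. G. E. Alefeld, F. A. Potra, and W. Völker, *Modifications of the Interval-Newton-Method with improved asymptotic efficiency*, BIT, 38 (1998), pp. 619–635.
3. R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973), pp. 327–344.
4. X. Chen, Y. Li, and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, in Proc. 56th ACM Symposium on Theory of Computing, 2024. The bound linear in the dimension is in the revised version, arXiv:2403.19911v2.
5. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, in Advances in Neural Information Processing Systems 35, 2022.
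6. M. Göös, T. Pitassi, and T. Watson, *Deterministic communication vs. partition number*, SIAM J. Comput., 47 (2018), pp. 2435–2450.
7. E. Hansen and S. Sengupta, *Bounding solutions of systems of equations using interval analysis*, BIT, 21 (1981), pp. 203–211.
8. S. Haslebacher, J. Lill, P. Schnider, and S. Weber, *Query-efficient fixpoints of $\ell_p$-contractions*, arXiv:2503.16089.
9. D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, Addison-Wesley, Reading, MA, 1973.
10. R. E. Moore, *Interval Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1966.
11. A. Neumaier, *Interval Methods for Systems of Equations*, Cambridge University Press, Cambridge, 1990.
12. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
13. K. Sikorski, *Bisection is optimal*, Numer. Math., 40 (1982), pp. 111–117.
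14. *Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps*, preprint, arXiv:2612.31196, 2026.
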